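# Combinatorial stochastic processes and products of two involutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(\phi_{ij})$ be an $n\times n$ array of independent stochastic processes on a countable set, and let $\Pi$ be an independent, uniformly distributed permutation. Under moment bounds, Lindeberg-type conditions and random entropy conditions, Dümbgen (1994) proved a uniform law of large numbers and a functional central limit theorem for $S=\sum_i\phi_{i\Pi(i)}$. We give simpler proofs of both theorems under the same hypotheses. Since every permutation is a product of two involutions, $S$ can be joined to an independent copy in two steps, each of which admits an exact Rademacher symmetrization. Apart from textbook probability, we use only Dudley's entropy bound for Rademacher sums. No combinatorial central limit theorem is assumed.

*Key words:* Random permutation; Involution; Symmetrization; Random entropy; Stein's method

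*AMS Subject Classifications:* Primary 60F17; Secondary 60F05, 60C05.

## 1. Introduction

Limit theorems for sums of independent processes under random entropy conditions, such as those of Alexander (1987), rest on a simple device. One subtracts an independent copy of the sum and attaches random signs to the summands. We show that this device, used twice, also handles

$$S:=\sum_{i=1}^n\phi_{i\Pi(i)}.$$

Here $\phi=(\phi_{ij})_{1\le i,j\le n}$ consists of independent real processes on a set $\mathcal T$, and $\Pi$ is a uniform random permutation of $\{1,\dots,n\}$, independent of $\phi$.

Scalar sums of this type were studied by Hoeffding (1951) and Chen (1978). The theorems for processes which we reprove are due to Dümbgen (1994), who applied them to permutation processes and randomized trials. His proof reduces to even $n$, splits $S$ into halves, and compares one half with a dependent copy. This calls for a conditional variance inequality and a special symmetrization lemma for processes with opposite conditional means. His law of large numbers needs a second, different symmetrization to show that $S$ is bounded in probability. His normal approximation combines the theorems of Hoeffding and Lindeberg.

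Later, Dümbgen (1998) compared expectations of convex functions of $S-\mathbb ES$ with their symmetrized and decoupled counterparts. We know that paper only through its abstract and cannot compare techniques. Zou et al. (2026, Lemma 3.1) give a related comparison of moment generating functions for scalar sums. Such bounds do not apply directly here, because the entropy is controlled only in probability. Other related work includes Barbour and Janson (2009) on partial sum processes and Han (2024) on sampling without replacement.

Our argument starts from the classical fact that every permutation is a product of two involutions (see, for example, Burnette and Schmutz, 2015). Two samples whose permutations differ by an involution can be interchanged orbit by orbit. This is Dümbgen's pairing idea, stated for an arbitrary involution. The factorization then leads in two steps to a *fully independent* copy. We have not seen it used for this purpose before. It makes the parity reduction, the halving and both special lemmata unnecessary. It also applies to nonlinear functions of the sample, so that the law of large numbers follows from a single application to $S^{1/2}$ and Chebyshev's inequality. Taking square roots is an idea of Le Cam (1983), which Dümbgen uses as well.

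Section 2 contains the theorems and their proofs. The objects $n\ge2$, $\mathcal T$ and $\phi$ depend on a suppressed index $\nu$, and $n\to\infty$ as $\nu\to\infty$. Finitely many $\nu$ may always be discarded. We write $\|\cdot\|$ for the supremum norm of a function over its domain, and a subscript $+$ denotes summation over an index. With $\mu_{ij}:=\mathbb E\phi_{ij}$,

$$\mathbb ES=n^{-1}\mu_{++}.\tag{1}$$

For independent, square integrable real variables $\xi_{ij}$, independent of $\Pi$, we shall use the standard bound

$$\operatorname{Var}\Big(\sum_i\xi_{i\Pi(i)}\Big)\le4Q,\qquad Q:=n^{-1}\sum_{ij}\mathbb E\xi_{ij}^2.\tag{2}$$

To verify it, put $m_{ij}:=\mathbb E\xi_{ij}$. By inclusion and exclusion,

$$\mathbb E\Big(\sum_i\xi_{i\Pi(i)}\Big)^2=Q+\frac{m_{++}^2-\sum_im_{i+}^2-\sum_jm_{+j}^2+\sum_{ij}m_{ij}^2}{n(n-1)}.$$

Subtract $n^{-2}m_{++}^2$, drop the two negative sums, and use $n^{-2}m_{++}^2\le\sum_{ij}m_{ij}^2\le nQ$. The variance is then at most $2nQ/(n-1)\le 4Q$. In particular, $\operatorname{Var}(S(s)-S(t))\le4\rho(s,t)^2$, where

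$$\rho(s,t)^2:=n^{-1}\sum_{ij}\mathbb E\big(\phi_{ij}(s)-\phi_{ij}(t)\big)^2.\tag{3}$$

## 2. Asymptotic results

We take $\mathcal T$ to be countable. This serves only to ensure measurability, and the proofs also apply to arbitrary $\mathcal T$ on a discrete probability space. Call $X:=(\phi_{i\Pi(i)})_{i\le n}$ the *sample*. For $x=(x_1,\dots,x_n)\in(\mathbb R^{\mathcal T})^n$ define

$$d_p(s,t\,|\,x)^p:=\sum_i|x_i(s)-x_i(t)|^p\quad(p=1,2),$$

$$d_2^*(s,t\,|\,x)^2:=\sum_i\big(|x_i(s)|^{1/2}-|x_i(t)|^{1/2}\big)^2,$$

and omit $x$ when $x=X$. Let $N(u,\mathcal T,d)$ be the least number of closed $d$-balls of radius $u$, with centers in $\mathcal T$, that cover $\mathcal T$.

The notation $A_\nu(\alpha)\to_p0$ $(\nu\to\infty,\ \alpha\downarrow0)$ means that $\lim_{\alpha\downarrow0}\limsup_\nu\mathbb P\{A_\nu(\alpha)>\eta\}=0$ for every $\eta>0$. If $A_\nu\geq 0$ is nondecreasing in $\alpha$, this is equivalent to $A_\nu(\alpha_\nu)\to_p0$ for every sequence $\alpha_\nu\downarrow0$.

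The following three statements, and the numbering (4)–(13), are those of Dümbgen (1994).

**Theorem 1.** *Let the $\phi_{ij}$ be nonnegative, and assume that*

$$\|\mu_{++}\|=O(n),\tag{4}$$

$$\sum_{ij}\mathbb E\,\|\phi_{ij}\|\,1\{\|\phi_{ij}\|>u\}=o(n)\quad\forall u>0,\tag{5}$$

$$N(u,\mathcal T,d_2^*)=O_p(1)\quad\forall u>0.\tag{6}$$

*Then $\|S-\mathbb ES\|\to_p0$.*

**Corollary 1.** *The same conclusion holds for processes of arbitrary sign if $\|\sum_{ij}\mathbb E|\phi_{ij}|\|=O(n)$, condition (5) holds, and $N(u,\mathcal T,d_1)=O_p(1)$ for all $u>0$.*

As in the original, one applies Theorem 1 to the positive and negative parts of the $\phi_{ij}$. For either part, the square of $d_2^*$ is at most $d_1$.

**Theorem 2.** *Assume that*

$$\sup_{t\in\mathcal T}\sum_{ij}\mathbb E\phi_{ij}(t)^2=O(n),\tag{7}$$

$$\sum_{ij}\mathbb E\,\|\phi_{ij}\|^2\,1\{\|\phi_{ij}\|^2>u\}=o(n)\quad\forall u>0,\tag{8}$$

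$$\int_0^\alpha\big(\log N(u,\mathcal T,d_2)\big)^{1/2}du\to_p0\quad(\nu\to\infty,\ \alpha\downarrow0).\tag{9}$$

*Then*

$$\|d_2^2-\rho^2\|\to_p0\quad\text{and}\quad N(u,\mathcal T,\rho)=O(1)\quad\forall u>0,\tag{10}$$

$$\sup_{\rho(s,t)\le\alpha}\big|(S-\mathbb ES)(s)-(S-\mathbb ES)(t)\big|\to_p0\quad(\nu\to\infty,\ \alpha\downarrow0),\tag{11}$$

$$\|S-\mathbb ES\|=O_p(1).\tag{12}$$

*If functions $a_\nu:\mathcal T\to\mathbb R$ satisfy $\sum_t|a_\nu(t)|=O(1)$, then $W:=\sum_ta_\nu(t)(S-\mathbb ES)(t)$ satisfies*

$$D\big(\mathcal L(W),\mathcal N(0,\operatorname{Var}W)\big)\to0\tag{13}$$

*for every metric $D$ that metrizes weak convergence on the real line.*

We first describe the symmetrization. Let $\phi'$ be a copy of $\phi$, independent of $(\Pi,\phi)$. For a permutation $\sigma$ put

$$X^\sigma:=\big(\phi'_{i,\Pi\sigma(i)}\big)_{i\le n}.$$

Every $X^\sigma$ has the same distribution as $X$. An *involution* is a permutation $\tau$ with $\tau^2=\mathrm{id}$. Its orbits $\{i,\tau(i)\}$ have one or two elements.

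**Lemma 1.** *Let $\tau$ be an involution and $A$ a union of its orbits. Interchanging $X_i$ and $X_i^\tau$ for all $i\in A$ preserves the distribution of $(X,X^\tau)$.*

**Lemma 2.** *Let $\mathcal U$ be countable, let $F:(\mathbb R^{\mathcal T})^n\to\mathbb R^{\mathcal U}$ be measurable, and let $h\in\mathbb R^{\mathcal U}$ and $\eta>0$ satisfy*

$$\mathbb P\{|F(X)(t)-h(t)|\le\eta\}\ge1/2\quad\forall t\in\mathcal U.\tag{14}$$

*Then, with the maximum taken over all involutions,*

$$\mathbb P\{\|F(X)-h\|>3\eta\}\le4\max_\tau\mathbb P\{\|F(X)-F(X^\tau)\|>\eta\}.$$

**Proof of Lemma 1.** Let $\tau_A$ be the permutation which equals $\tau$ on $A$ and the identity elsewhere. Replace $\Pi$ by $\Pi\tau_A$, and interchange the $i$th rows of $\phi$ and $\phi'$ for $i\in A$. This preserves the distribution of $(\Pi,\phi,\phi')$. It interchanges $X_i$ and $X_i^\tau$ for $i\in A$ and leaves the other coordinates unchanged. $\square$

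**Proof of Lemma 2.** Denote the maximum by $p$, and fix a permutation $\sigma$. Label each of its cycles by some $\mathbb Z/k\mathbb Z$, so that $\sigma(x)=x+1$. The involutions $\tau_1(x):=1-x$ and $\tau_2(x):=-x$ then satisfy $\sigma=\tau_1\tau_2$.

Take a third independent copy $\phi''$ of $\phi$, and put $Y:=(\phi''_{i,\Pi\tau_1(i)})_{i\le n}$. The pair $(X,Y)$ is distributed as $(X,X^{\tau_1})$. Since $\Pi\tau_1$ is uniform, the pair $(Y,X^\sigma)$ is distributed as $(X,X^{\tau_2})$. By the triangle inequality,

$$\mathbb P\{\|F(X)-F(X^\sigma)\|>2\eta\}\le2p.$$

This bound persists if $\sigma$ is chosen uniformly and independently of everything else. But then $\Pi\sigma$ is independent of $\Pi$, so $X^\sigma$ is an independent copy of $X$.

The rest is the usual argument (Pollard, 1984, Chapter II). Given $X$ with $\|F(X)-h\|>3\eta$, choose $t$ with $|F(X)(t)-h(t)|>3\eta$. By (14), $|F(X)(t)-F(X^\sigma)(t)|>2\eta$ with conditional probability at least $1/2$. Hence $\frac12\mathbb P\{\|F(X)-h\|>3\eta\}\le2p$. $\square$

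The next two proofs share the following notation. Let $\tau=\tau_\nu$ be an arbitrary sequence of involutions, and put $Y:=X^\tau$ and $R:=\sum_iY_i$. Attach independent Rademacher signs $\varepsilon_B$, independent of $(X,Y)$, to the orbits $B$ of $\tau$. Interchange $X_i$ and $Y_i$ on every orbit with $\varepsilon_B=-1$, and let $\hat S,\hat R$ be the sums of the two resulting samples. By Lemma 1, $(\hat S,\hat R)$ is distributed as $(S,R)$. Moreover,

$$\hat S+\hat R=S+R,\qquad\hat S-\hat R=\sum_B\varepsilon_B\Delta_B,\qquad\Delta_B:=\sum_{i\in B}(X_i-Y_i).\tag{15}$$

We write $\mathbb P_\varepsilon$ and $\mathbb E_\varepsilon$ for probability and expectation given $(X,Y)$. Finally, any two pseudo-distances satisfy

$$N(4u,\mathcal T,d'+d'')\le N(u,\mathcal T,d')\,N(u,\mathcal T,d''),\tag{16}$$

as one sees by picking a point in each nonempty intersection of a ball from the first cover with a ball from the second.

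**Proof of Theorem 1.** We apply Lemma 2 with $F(X)=S^{1/2}$ and $h=(\mathbb ES)^{1/2}$. By (1) and (4), $\|\mathbb ES\|\le C$ for some constant $C$. Let $nL(u)$ be the sum in (5). Split $\phi_{ij}$ according to whether $\|\phi_{ij}\|\le u$, and apply (2) to the bounded part. This gives

$$\sup_t\mathbb E|S(t)-\mathbb ES(t)|\le2(uC)^{1/2}+2L(u)\quad\forall u>0,$$

so the left side tends to zero. Since $(a^{1/2}-b^{1/2})^2\le|a-b|$ for $a,b\ge0$, condition (14) holds eventually for each $\eta>0$.

Next consider $Z:=\hat S^{1/2}-\hat R^{1/2}$, which is distributed as $F(X)-F(Y)$. Put

$$d:=d_2^*(\cdot,\cdot\,|\,X)+d_2^*(\cdot,\cdot\,|\,Y),\qquad M:=\max_i\big(\|X_i\|\vee\|Y_i\|\big).$$

Then $N(u,\mathcal T,d)=O_p(1)$ by (6) and (16). Also $M\to_p0$, because $\mathbb P\{M>u\}\le2L(u)/u$.

The square root of a sum of nonnegative terms is the Euclidean norm of the vector of their square roots. Therefore $|Z(s)-Z(t)|\le2d(s,t)$, whatever the signs. Nonnegativity also gives $|\Delta_B(t)|\le2M$ and $\sum_B|\Delta_B|\le S+R$. Thus by (15), with $0/0:=0$,

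$$\mathbb E_\varepsilon Z(t)^2\le\frac{\mathbb E_\varepsilon(\hat S(t)-\hat R(t))^2}{S(t)+R(t)}=\frac{\sum_B\Delta_B(t)^2}{S(t)+R(t)}\le2M.$$

Chebyshev's inequality at the points of an $\eta/4$-net yields

$$\mathbb P_\varepsilon\{\|Z\|>\eta\}\le8\eta^{-2}M\,N(\eta/4,\mathcal T,d)\to_p0.$$

By bounded convergence, $\|Z\|\to_p0$. As the sequence $\tau_\nu$ was arbitrary, Lemma 2 shows that $\delta:=\|S^{1/2}-(\mathbb ES)^{1/2}\|\to_p0$. Finally, $\|S-\mathbb ES\|\le\delta(\delta+2C^{1/2})$. $\square$

Two more tools are needed for Theorem 2. The first is Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.2.7 and Corollary 2.2.8). Let $Z=\sum_B\varepsilon_Bg_B$ be a finite Rademacher sum of fixed functions on $\mathcal T$, and let $d$ be a pseudo-distance with $\sum_B(g_B(s)-g_B(t))^2\le2d(s,t)^2$. Then, for a universal constant $K$ and all $\delta\ge0$,

$$\mathbb E\sup_{d(s,t)\le\delta}|Z(s)-Z(t)|\le K\int_0^\delta\big(\log N(u,\mathcal T,d)\big)^{1/2}du.\tag{17}$$

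The second is the scalar combinatorial central limit theorem, which we derive from Lemma 1. Neither this result nor the method is new. We use a Stein coupling of the kind developed by Chen and Röllin (2010), together with characteristic functions as in Tikhomirov (1980). Error bounds are given by Chen and Fang (2015).

**Lemma 3.** *Let $\xi_{ij}$ be independent real variables, independent of $\Pi$, such that*

$$\sum_{ij}\mathbb E\xi_{ij}^2=O(n)\quad\text{and}\quad\sum_{ij}\mathbb E\,\xi_{ij}^21\{|\xi_{ij}|>u\}=o(n)\quad\forall u>0.$$

*Then $W:=\sum_i\xi_{i\Pi(i)}-\mathbb E\sum_i\xi_{i\Pi(i)}$ satisfies (13).*

**Proof of Lemma 3.** By (2), $\operatorname{Var}W$ is bounded. Passing to subsequences, it suffices to assume $\operatorname{Var}W\to v$ and to prove $\mathcal L(W)\to\mathcal N(0,v)$.

Choose $u_\nu\to0$ so slowly that the second hypothesis holds with $u=u_\nu$. By (2), replacing $\xi_{ij}$ with $\xi_{ij}1\{|\xi_{ij}|\le u_\nu\}$ changes $W$ by $o(1)$ in $L^2$. After this truncation, let $m_{ij}:=\mathbb E\xi_{ij}$ and subtract $n^{-1}m_{i+}+n^{-1}m_{+j}-n^{-2}m_{++}$ from $\xi_{ij}$. This leaves $W$ unchanged. It does not increase $\sum_{ij}\mathbb E\xi_{ij}^2$, since it acts on the mean matrix as an orthogonal projection. Writing $X_i=\xi_{i\Pi(i)}$, we may therefore assume that

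$$W=\sum_iX_i,\qquad|\xi_{ij}|\le b\to0,\qquad m_{i+}=m_{+j}=0,\qquad Q=\sum_i\mathbb EX_i^2=O(1).$$

Let $\tau$ be the transposition of $i$ and $j$, or the identity if $i=j$. Put $\Delta_{ij}:=\sum_{k\in\{i,j\}}(X_k-X_k^\tau)$, where $X^\tau$ is formed with an independent copy $\xi'$ of $\xi$. By Lemma 1 with $A=\{i,j\}$, the pair $(X_i,W-\Delta_{ij})$ is distributed as $(\xi'_{i\Pi(j)},W)$. So for every twice continuously differentiable $f:\mathbb R\to\mathbb C$,

$$\sum_j\mathbb E\big[X_if(W-\Delta_{ij})\big]=\mathbb E\Big[f(W)\sum_jm_{i\Pi(j)}\Big]=0,$$

and consequently

$$\mathbb E[Wf(W)]=n^{-1}\sum_{ij}\mathbb E\big[X_i\big(f(W)-f(W-\Delta_{ij})\big)\big].$$

Since $\mathbb E\Delta_{ij}^2\le8(\mathbb EX_i^2+\mathbb EX_j^2)$, Taylor's formula gives

$$\big|\mathbb E[Wf(W)]-\mathbb E[Vf'(W)]\big|\le8bQ\|f''\|,\qquad V:=n^{-1}\sum_{ij}X_i\,\mathbb E(\Delta_{ij}\,|\,\Pi,\xi).\tag{18}$$

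The conditional mean here equals $X_i+X_j-m_{i\Pi(j)}-m_{j\Pi(i)}$ if $i\ne j$, and half of that if $i=j$. The row and column sums of $m$ vanish, so

$$V=\sum_iX_i^2+n^{-1}W^2-n^{-1}\sum_iX_i\big(X_i-m_{i\Pi(i)}\big).$$

Applying (2) to the arrays $(\xi_{ij}^2)$ and $(\xi_{ij})$, we obtain

$$\mathbb E|V-Q|\le2bQ^{1/2}+4Q/n+2b^2\to0.$$

Now (18) with $f(x)=x$ shows that $Q\to v$. With $f(x)=\exp(\sqrt{-1}\,\theta x)$ it shows that the characteristic function $\chi$ of $W$ satisfies $\chi'(\theta)+v\theta\chi(\theta)\to0$, uniformly on bounded sets. Multiplying by $e^{v\theta^2/2}$ and integrating from $0$ gives $\chi(\theta)\to e^{-v\theta^2/2}$. Lévy's continuity theorem completes the proof. $\square$

**Proof of Theorem 2.** We deduce (10) from Theorem 1 in the same way as Dümbgen (1994). Covering numbers are nonincreasing in the radius, so (9) implies $N(u,\mathcal T,d_2)=O_p(1)$ for every $u>0$. The nonnegative processes

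$$\psi_{ij}(s,t):=(\phi_{ij}(s)-\phi_{ij}(t))^2$$

on $\mathcal T\times\mathcal T$ have permuted sum $d_2^2$, with mean $\rho^2$. They satisfy (4) by (7), and (5) by (8) and $\|\psi_{ij}\|\le4\|\phi_{ij}\|^2$. Their $d_2^*$-distance between $(s,t)$ and $(s',t')$ is at most $d_2(s,s')+d_2(t,t')$. The corresponding covering number is thus at most $N(u/2,\mathcal T,d_2)^2$, which gives (6). Hence $\|d_2^2-\rho^2\|\to_p0$, and so $\|d_2-\rho\|\to_p0$.

For each $u>0$ there is now a constant $C$ such that, for all large $\nu$, the inequalities $N(u/2,\mathcal T,d_2)\le C$ and $\|d_2-\rho\|\le u/2$ hold together with positive probability. Since $\rho$ is nonrandom, $N(u,\mathcal T,\rho)\le C$. This proves (10).

For (11), fix $\alpha_\nu\downarrow0$ and apply Lemma 2 with

$$\mathcal U:=\{(s,t):\rho(s,t)\le\alpha_\nu\},\qquad F(X)(s,t):=S(s)-S(t),\qquad h:=\mathbb EF(X).$$

Every coordinate of $F(X)$ has variance at most $4\alpha_\nu^2$, so (14) holds eventually for each $\eta>0$. By (15), $\|F(X)-F(Y)\|$ is distributed as $\sup_{\mathcal U}|Z(s)-Z(t)|$, where now $Z:=\sum_B\varepsilon_B\Delta_B$. Put $d':=d_2(\cdot,\cdot\,|\,X)$, $d'':=d_2(\cdot,\cdot\,|\,Y)$ and $d:=d'+d''$. Orbits have at most two elements, so

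$$\sum_B\big(\Delta_B(s)-\Delta_B(t)\big)^2\le2d(s,t)^2.$$

By (10), $\delta:=\sup_{\mathcal U}d\to_p0$. Conditionally on $(X,Y)$, inequalities (17) and (16) give

$$\mathbb E_\varepsilon\sup_{\mathcal U}|Z(s)-Z(t)|\le4K\int_0^{\delta/4}\Big[\big(\log N(u,\mathcal T,d')\big)^{1/2}+\big(\log N(u,\mathcal T,d'')\big)^{1/2}\Big]du.$$

The right side tends to zero in probability by (9), since $X$ and $Y$ have the same distribution. Markov's inequality and bounded convergence show that $\|F(X)-F(Y)\|\to_p0$. As $\tau_\nu$ was arbitrary, Lemma 2 yields (11).

For (12), given $\gamma>0$, choose $\alpha$ such that the supremum in (11) exceeds $1$ with probability at most $\gamma$ for all large $\nu$. By (10), $\mathcal T$ has an $\alpha$-net for $\rho$ of bounded cardinality. By (2) and (7), the maximum of $|S-\mathbb ES|$ over this net is $O_p(1)$. Outside the exceptional event, $\|S-\mathbb ES\|$ exceeds that maximum by at most $1$.

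For (13), put $\xi_{ij}:=\sum_ta_\nu(t)\phi_{ij}(t)$, and let the constant $C$ bound $\sum_t|a_\nu(t)|$. Then $|\xi_{ij}|\le C\|\phi_{ij}\|$, and Minkowski's inequality gives

$$\sum_{ij}\mathbb E\xi_{ij}^2\le C^2\sup_t\sum_{ij}\mathbb E\phi_{ij}(t)^2.$$

Thus (7) and (8) imply the hypotheses of Lemma 3, and (13) follows. $\square$
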